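# Smooth augmented Lagrangian methods: rate barriers and a characterization of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods with smooth penalty functions converge linearly with a frozen penalty parameter for scalar, second-order cone and matrix inequalities, under strict complementarity, nondegeneracy and second-order sufficiency. We determine the limits of this theory. For constraints in a finite-dimensional proper cone $K$, a $C^2$ rescaling of the constraint which preserves KKT pairs and has this convergence property exists if and only if $K$ is symmetric. Its second derivative at the origin is then a Euclidean Jordan product. We next admit all models whose multiplier update is jointly $C^1$ in the constraint value and the multiplier, up to the boundary. With a frozen penalty, and in the worst case over starting multipliers, none converges linearly where strict complementarity fails. On the simplest degenerate program we find the best rate for every cone and every Hölder class of updates. For $C^\infty$ updates it is $1/k$ if $K$ is symmetric and $1/\sqrt k$ otherwise. On the exponential cone, no update which is real analytic around the whole complementarity set converges linearly at a solution on the curved boundary.

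## 1. Introduction

This paper deals with conic programs

$$\begin{aligned}\text{minimize}\quad & f(x),\ x\in\mathbb R^n\\ \text{subject to}\quad & g(x)\in -K.\end{aligned}\tag{1}$$

Here $f$ and $g:\mathbb R^n\to E$ are of class $C^2$, and $E$ is a Euclidean space of dimension $m\ge1$. The cone $K\subset E$ is proper, that is, closed, convex, pointed and with nonempty interior. Multipliers lie in the dual cone $K^*$, and the Lagrangian is $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$.

The classical method of multipliers repeatedly minimizes

$$f(x)+\frac p2\left(\big\|\operatorname{proj}_{K^*}\big(\lambda+g(x)/p\big)\big\|^2-\|\lambda\|^2\right).\tag{2}$$

It is available for every cone. Its local linear convergence with a frozen penalty parameter $p$ does not rely on strict complementarity [7, 10, 23]. However, (2) is not twice differentiable.

The best known remedy is to rescale the constraint by a $C^2$ map $\Phi$ and to work with

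$$F_1(x,p,\lambda)=f(x)+p\,\big\langle\lambda,\Phi\big(g(x)/p\big)\big\rangle .\tag{3}$$

For scalar inequalities, $\Phi$ applies a function $\phi$ to each coordinate [1, 18]. For matrix inequalities and second-order cones it applies $\phi$ to the eigenvalues [12, 14, 25]. These spectral penalty functions are the basis of the code PENNON. Further smooth models continue to appear [13, 24], and an axiomatic framework is given in [3].

Noll and Thevenet [17] establish local linear convergence of (3) for scalar inequalities and a large class of functions $\phi$, with $p$ bounded away from zero. They assume second-order sufficiency, strict complementarity and linear independence. Analogous theorems hold for matrix inequalities [16, 21] and second-order cones [25]. Compared with (2), this theory has two restrictions. It covers only special cones, and its linear rates require strict complementarity. One may ask whether a better choice of penalty would remove them. We show that it would not.

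Our main result is Theorem 1. Among $C^2$ rescalings which preserve KKT pairs, one with the local convergence property of [17] exists *if and only if $K$ is a symmetric cone*. We assume no spectral structure on $\Phi$. It comes out of the proof that $\Phi''(0)$ is a Euclidean Jordan product whose cone of squares is $K$. Hence every successful rescaling agrees to second order with a spectral penalty function.

We then allow any dependence on the multiplier for which the update is jointly $C^1$. No such method converges linearly at a KKT pair without strict complementarity (Theorem 2). For the projection of the origin onto $-K$ we obtain the exact trade-off (Theorem 3). The best rate for an update with $1+\alpha$ derivatives, in the Hölder sense, is

$$k^{-1/\min\{\alpha,1\}}\ \text{ if $K$ is symmetric},\qquad k^{-1/\min\{\alpha,2\}}\ \text{ otherwise}.$$

Higher smoothness brings algebraic obstructions, even for regular programs (Theorem 4). These rule out linear convergence of analytic updates on the curved boundary of the exponential cone.

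All rates refer to a frozen penalty and to the worst case over nearby starting multipliers. Smoothness is required up to the boundary of $K^*$, including the origin. This is automatic for (3), but it excludes the second model $F_2$ of [17], which is smooth only for positive multipliers. The results concern the cone as given. They do not prevent one from reformulating (1) over a larger symmetric cone, when that is possible.

The closest analogue of Theorem 1 is Güler's observation [9] that the self-scaled cones of Nesterov and Todd [15] are the symmetric cones. There the hypothesis is an algebraic identity for a barrier, while here it is convergence of an algorithm.

Several of our ingredients have a history. Smooth complementarity functions are well known to have singular Jacobians at degenerate solutions [5, Section 9.1], and Theorem 2 builds on this. Bilinear complementarity relations and their link with the automorphisms of $K$ are studied in [8, 19]. Products satisfying condition $(J_1)$ below are closely related to quadratic vector fields on tube domains and to the Jordan algebras attached to convex cones [4, 11]. They also occur as diffusion coefficients of affine processes [2]. Our algebraic step belongs to this circle of ideas, and we prove it directly. The sufficiency half of Theorem 1 is known for the usual cones, as recalled above. The contributions of this paper are the necessity half and the rate barriers.

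Section 2 introduces the models, the algorithm and the hypotheses. Section 3 treats $F_1$, and Section 4 treats general models. Section 5 discusses the exponential cone. The results on cones that we quote are stated in the Appendix.

## 2. Preparation

### 2.1. Notation

An automorphism of $K$ is a linear bijection of $E$ mapping $K$ onto $K$. A linear map $A$ is a *generator* if $\exp(tA)$ is an automorphism for every real $t$. The cone is *symmetric* if its automorphisms act transitively on $\operatorname{int}K$ and it is self-dual for some inner product.

The complementarity set is

$$\mathcal C=\{(y,\lambda)\in(-K)\times K^*:\langle y,\lambda\rangle=0\}.$$

If $(y,\lambda)\in\mathcal C$, then $(ay,b\lambda)\in\mathcal C$ for all $a,b\ge0$. Let $\Pi$ be the projection onto $-K$. By Moreau's decomposition,

$$\zeta(\theta)=(\Pi\theta,\ \theta-\Pi\theta)$$

is a Lipschitz bijection from $E$ onto $\mathcal C$. Its inverse is $\sigma(y,\lambda)=y+\lambda$.

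A KKT pair $(x^*,\lambda^*)$ satisfies $L_x(x^*,\lambda^*)=0$ and $(g(x^*),\lambda^*)\in\mathcal C$. We write $G=g'(x^*)$. Our test programs are

$$(Q_\theta)\qquad\text{minimize }\tfrac12\|x-\theta\|^2\ \text{ subject to }x\in-K .$$

The unique KKT pair of $(Q_\theta)$ is $\zeta(\theta)$. The letter $c$ denotes positive constants whose value may change.

### 2.2. Smooth models

**Definition 1.** *A smooth model is a function $P(y,\lambda)$ on an open neighborhood of $\mathcal C$ in $E\times E$ whose partial gradient $\Psi=P_y$ exists, is of class $C^1$, and satisfies*

$(P_1)$ $\ \Psi(y,\lambda)=\lambda$ *for every* $(y,\lambda)\in\mathcal C$,

$(P_2)$ $\ W(\lambda):=\Psi_y(0,\lambda)\succeq0$ *for every* $\lambda\in K^*$.

*The model is a rescaling if $P(y,\lambda)=\langle\lambda,\Phi(y)\rangle$, with $\Phi$ of class $C^2$ on an open neighborhood of $-K$.*

The augmented Lagrangian of the model is

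$$F(x,p,\lambda)=f(x)+p\,P\big(g(x)/p,\lambda\big).$$

Both axioms are necessary if the solution of each $(Q_\theta)$ is to be a local minimum of $F(\cdot,p,\lambda^*)$ for every $p>0$. Indeed, $(P_1)$ is the stationarity condition. For $\theta\in K^*$ the Hessian at the solution is $I+W(\theta)/p$, which forces $(P_2)$. The functions $F_1$ of [17] are rescalings in this sense.

For $\alpha>0$, write $1+\alpha=j+\beta$ with $j$ an integer and $0<\beta\le1$. We say that the model has *smoothness $\alpha$* if $\Psi$ is of class $C^j$ and its $j$th derivative is locally $\beta$-Hölder. Throughout we put

$$R(y,\lambda)=\Psi(y,\lambda)-\lambda .$$

**Algorithm with frozen penalty**

1. Fix $p>0$, choose $\lambda^0\in\operatorname{int}K^*$, and put $k=0$.
2. Compute a local minimum $x_{k+1}$ of $F(\cdot,p,\lambda^k)$.
3. Put $\lambda^{k+1}=\Psi\big(g(x_{k+1})/p,\lambda^k\big)$, increase $k$, and return to step 2.

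Step 3 is the usual first-order update, which gives $L_x(x_{k+1},\lambda^{k+1})=0$.

### 2.3. Speed of convergence

Given a KKT pair, write $t=\|\lambda^0-\lambda^*\|$ and $\varepsilon_k=\|x_k-x^*\|+\|\lambda^k-\lambda^*\|$ for $k\ge1$.

**Definition 2.** *The method converges linearly at $(x^*,\lambda^*)$, with factor $\rho\in(0,1)$, if there are $\kappa,t_0>0$ such that every $\lambda^0\in\operatorname{int}K^*$ with $t\le t_0$ starts a run satisfying*

$$\varepsilon_k\le\kappa\,t\,\rho^k\qquad(k\ge1).$$

*It has rate $k^{-a}$, where $a>0$, if the same holds with $\varepsilon_k\le\kappa\min\{t,k^{-a}\}$.*

Linear convergence implies rate $k^{-a}$ for every $a$.

**Remark.** On $(Q_\theta)$ the classical method (2) gives $\lambda^+=\operatorname{proj}_{K^*}\big((p\lambda+\theta)/(1+p)\big)$. It therefore converges linearly with factor $p/(1+p)$, for every $K$ and every $\theta$.

### 2.4. Hypotheses

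Let $T$ be the Bouligand tangent cone of $\mathcal C$ at $(g(x^*),\lambda^*)$. The hypotheses of [17] can be stated for an arbitrary cone as follows.

$(H_1)$ Second-order sufficiency: $d^TL_{xx}(x^*,\lambda^*)d+\langle\mu,Gd\rangle>0$ whenever $d\ne0$ and $(Gd,\mu)\in T$.

$(H_2)$ Strict complementarity: $T$ is a linear subspace of dimension $m$.

$(H_3)$ Nondegeneracy: $(0,\mu)\in T$ and $G^T\mu=0$ imply $\mu=0$.

For symmetric cones these are the usual conditions, as the proof of Lemma 7 will show. In particular, for the orthant $(H_2)$ says that all active multipliers are positive.

**Lemma 1.** *The following are equivalent: (a) $(H_2)$ holds; (b) $T$ is contained in a subspace of dimension $m$; (c) $\Pi$ is differentiable at $\theta=g(x^*)+\lambda^*$. In that case $T$ is the range of $\zeta'(\theta)$.*

*Proof.* The map $\zeta$ is Lipschitz and has the linear inverse $\sigma$. Hence $T$ consists of the cluster points of $(\zeta(\theta+td)-\zeta(\theta))/t$ as $t\downarrow0$, for $d\in E$. For each $d$ there is such a cluster point, and $\sigma$ maps it to $d$.

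Suppose $T\subset V$ with $\dim V=m$. Then $\sigma|_V$ is onto, hence bijective. The cluster point is therefore unique and equals $(\sigma|_V)^{-1}d$. A Lipschitz map with a linear directional derivative is differentiable, so (b) implies (c). The remaining assertions follow at once. □

The map $(y,\lambda)\mapsto(y/p,\lambda)$ preserves $\mathcal C$. So $(H_2)$ may equally be tested at

$$z^*=\big(g(x^*)/p,\ \lambda^*\big),$$

a notation which we keep from now on.

## 3. Convergence for $F_1$

We first attach a bilinear product to a model. We then show that this product either has a null direction, which obstructs convergence, or makes $K$ symmetric. Sections 3.1 and 3.2 apply to general smooth models.

### 3.1. First steps

**Lemma 2.** *Suppose there are $h\ne0$ and $\alpha\ge0$ with*

$$\langle h,R(z)\rangle=o\big(\|z-z^*\|^{1+\alpha}\big)\qquad(z\to z^*).\tag{4}$$

*If $\alpha=0$, the method does not converge linearly at $(x^*,\lambda^*)$. If $\alpha>0$, it does not have rate $k^{-1/\alpha}$.*

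*Proof.* Assume the contrary. Choose a unit vector $u\in\operatorname{int}K^*$ with $\langle h,u\rangle\neq0$, and start at $\lambda^0=\lambda^*+tu\in\operatorname{int}K^*$. Put $z_k=(g(x_{k+1})/p,\lambda^k)$ and $\varepsilon_0=t$. Then $\|z_k-z^*\|\le c(\varepsilon_k+\varepsilon_{k+1})$. In both cases we obtain, as $t\downarrow0$,

$$\sup_k\|z_k-z^*\|=O(t),\qquad\sum_{k\ge0}\|z_k-z^*\|^{1+\alpha}=O(t).$$

For $\alpha=0$ the second estimate is a geometric series. For $\alpha>0$ it follows from

$$\int_0^\infty\min\{t,s^{-1/\alpha}\}^{1+\alpha}\,ds=(1+\alpha)t .$$

Now $\lambda^{k+1}-\lambda^k=R(z_k)$ and $\lambda^k\to\lambda^*$. Summing and using (4) gives

$$t\,|\langle h,u\rangle|=\Big|\sum_{k\ge0}\langle h,R(z_k)\rangle\Big|=o(t),$$

a contradiction. □

**Remark.** If $\alpha>0$ and (4) holds with $O$ in place of $o$, the lemma excludes every rate $k^{-a}$ with $a>1/\alpha$. The proof uses only step 3 of the algorithm, so it also applies when the subproblems are solved inexactly.

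For $(y,\lambda)\in\mathcal C$ we have $\Psi(ty,\lambda)=\lambda$ for all $t\ge0$. Differentiating at $t=0$ yields

$$W(\lambda)\,y=0\qquad\text{for every }(y,\lambda)\in\mathcal C.\tag{5}$$

Since $K$ spans $E$, this gives $W(0)=0$.

**Lemma 3.** *Suppose $W$ is differentiable at $0$, and define a product on $E$ by*

$$\langle\lambda,u\circ v\rangle=\lim_{t\downarrow0}t^{-1}\langle u,W(t\lambda)v\rangle\qquad(\lambda\in E).\tag{6}$$

*This product is bilinear and commutative, and it satisfies*

$(J_1)$ $\ \langle\lambda,u\circ s\rangle=0$ *whenever $u\in E$, $s\in K$, $\lambda\in K^*$ and $\langle\lambda,s\rangle=0$,*

$(J_2)$ $\ u\circ u\in K$ *for every $u\in E$.*

*Moreover, either there is $h\ne0$ with $h\circ v=0$ for all $v\in E$, or*

$(J_3)$ $\ u\circ u\ne0$ *for every $u\ne0$.*

*Proof.* The right hand side of (6) is trilinear. It is symmetric in $u,v$ because $W$ is a Hessian. Property $(J_1)$ follows from (5), and $(J_2)$ from $(P_2)$ and $K^{**}=K$.

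Suppose $h\circ h=0$ with $h\ne0$. For $\lambda\in K^*$ the form $\langle\lambda,u\circ v\rangle$ is positive semidefinite and vanishes at $(h,h)$. Hence $\langle\lambda,h\circ v\rangle=0$ for all $v$. As $K^*$ spans $E$, we get $h\circ v=0$. □

The lemma applies when $\Psi$ is of class $C^2$. It also applies to every rescaling, because $W$ is then linear and $u\circ v=\Phi''(0)[u,v]$.

### 3.2. The Jordan structure

In this subsection $\circ$ is any commutative bilinear product satisfying $(J_1)$–$(J_3)$. Put $M_uv=u\circ v$, and define $\tau\in E$ by

$$\langle\tau,u\rangle=\operatorname{tr}M_u .$$

By $(J_1)$ and Lemma 11 of the Appendix, applied to $\pm M_u$, every $M_u$ is a generator.

We use the function

$$b(x)=\log\int_{K^*}\exp(-\langle\lambda,x\rangle)\,d\lambda,\qquad x\in\operatorname{int}K,$$

and write $x^\sharp=-\nabla b(x)$. By Lemma 12, every generator $A$ satisfies $b(\exp(tA)x)=b(x)-t\operatorname{tr}A$. Differentiating at $t=0$, and then twice in $x$, gives

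$$\langle x^\sharp,Ax\rangle=\operatorname{tr}A,\tag{7}$$

$$b''(x)[v,Ax]=\langle x^\sharp,Av\rangle,\tag{8}$$

$$b''(x)[v,Aw]+b''(x)[w,Av]=-b'''(x)[v,w,Ax].\tag{9}$$

**Lemma 4.** *For $x\in\operatorname{int}K$, the operator $M_x$ is self-adjoint and positive definite for the inner product $b''(x)$. Moreover, $\tau\in\operatorname{int}K^*$.*

*Proof.* 1) Take $A=M_u$ in (8). Since $M_ux=M_xu$, we find

$$b''(x)[v,M_xu]=\langle x^\sharp,u\circ v\rangle.\tag{10}$$

The right hand side is symmetric in $u,v$. It is positive definite by $(J_2)$, $(J_3)$ and $x^\sharp\in\operatorname{int}K^*$. This proves the first claim. By continuity, all eigenvalues of $M_s$ are real and nonnegative for every $s\in K$. In particular $\tau\in K^*$.

2) Suppose $\tau\notin\operatorname{int}K^*$. Then the cone $K_0=\{s\in K:\langle\tau,s\rangle=0\}$ is not $\{0\}$. For $s\in K_0$, property $(J_1)$ with $\lambda=\tau$ and $u=s$ gives $\langle\tau,s\circ s\rangle=0$. With $(J_2)$ and $(J_3)$, this shows that squaring maps $K_0\setminus\{0\}$ into itself.

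Fix $\nu\in\operatorname{int}K^*$. The map $s\mapsto s\circ s/\langle\nu,s\circ s\rangle$ is a continuous self-map of the compact convex set $\{s\in K_0:\langle\nu,s\rangle=1\}$. By Brouwer's theorem it has a fixed point $s$. Then $s$ is an eigenvector of $M_s$ with a positive eigenvalue. The other eigenvalues are nonnegative, so $\langle\tau,s\rangle=\operatorname{tr}M_s>0$. This contradicts $s\in K_0$. □

By Lemmas 4 and 12 there is a unique $e\in\operatorname{int}K$ with $e^\sharp=\tau$. We introduce the inner product

$$(u|v)=b''(e)[u,v].$$

**Lemma 5.** *The element $e$ is a unit for $\circ$, and every $M_w$ is self-adjoint for $(\cdot|\cdot)$.*

*Proof.* 1) We work at $x=e$. Formula (8) with $A=I$ gives

$$(v|e)=\langle\tau,v\rangle.\tag{11}$$

Formula (7) with $A=M_v$ gives $\langle\tau,v\circ e\rangle=\operatorname{tr}M_v=\langle\tau,v\rangle$. Together with (10) this yields

$$(v|e\circ e)=\langle\tau,e\circ v\rangle=\langle\tau,v\rangle=(v|e)$$

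for all $v$. Hence $e\circ e=e$.

2) The operator $A=M_e-I$ is a generator with $Ae=0$. By (9) it is skew-adjoint for $(\cdot|\cdot)$. By Lemma 4 it is self-adjoint. Therefore $M_e=I$.

3) Since $M_ue=u$, formula (9) with $A=M_u$ now reads

$$(v|u\circ w)+(w|u\circ v)=-b'''(e)[u,v,w].\tag{12}$$

Exchanging $u$ and $v$ and subtracting gives $(v|w\circ u)=(u|w\circ v)$, as claimed. □

**Lemma 6.** *Under $(J_1)$–$(J_3)$ the cone $K$ is symmetric, and $\circ$ is a Euclidean Jordan product whose cone of squares is $K$.*

*Proof.* 1) Let $\Gamma$ be the group generated by the automorphisms $\exp(M_u)$. For $x\in\operatorname{int}K$, the map $u\mapsto\exp(M_u)x$ has derivative $M_x$ at $0$, which is invertible by Lemma 4. Thus every orbit of $\Gamma$ in $\operatorname{int}K$ is open. As $\operatorname{int}K$ is connected, $\Gamma$ acts transitively on it.

2) Let $K'$ be the dual of $K$ for $(\cdot|\cdot)$. The maps $\exp(M_u)$ are self-adjoint, so $\Gamma$ also preserves $K'$. For $x\in\operatorname{int}K'$ and $u\ne0$ we have

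$$(M_xu|u)=(x|u\circ u)>0 .$$

So $M_x$ is invertible, and the argument of 1) shows that $\Gamma$ is transitive on $\operatorname{int}K'$. By (11) and Lemma 4, $e\in\operatorname{int}K'$. Hence $\operatorname{int}K=\Gamma e=\operatorname{int}K'$, and $K$ is symmetric.

3) An automorphism which fixes $e$ preserves $b''(e)$, so it is orthogonal for $(\cdot|\cdot)$. Conversely, an orthogonal automorphism preserves the strictly convex function $b(x)+\frac12(x|x)$. By (11) this function has its minimum at $e$, so the automorphism fixes $e$.

Lemma 13 therefore applies at $e$. Since $M_u$ is a self-adjoint generator with $M_ue=u$, the Jordan product given by that lemma is $\circ$. □

### 3.3. The characterization

For the converse, let $K$ be symmetric. Choose a Euclidean Jordan product with unit $e$ and cone of squares $K$, and use its inner product, so that $K^*=K$. A change of inner product is only a linear change of the multiplier variable. It affects neither Definitions 1 and 2 nor $(H_1)$–$(H_3)$.

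We take the hyperbolic rescaling, generated by $\phi(t)=1/(1-t)-1$. In the notation of Lemma 14,

$$\Phi(y)=(e-y)^{-1}-e,\qquad\Psi(y,\lambda)=U\big((e-y)^{-1}\big)\lambda,\qquad y\in e-\operatorname{int}K .\tag{13}$$

If $(y,\lambda)\in\mathcal C$, then $y$ and $\lambda$ have disjoint supports in a Jordan frame of $y+\lambda$. This gives $(P_1)$. Axiom $(P_2)$ follows from $\Phi''(0)[u,u]=2u\circ u$. The update is analytic and maps $K$ into $K$.

The next lemma extends the known results [16, 17, 21, 25] to all symmetric cones by the usual argument.

**Lemma 7.** *Let $K$ be symmetric and assume $(H_1)$–$(H_3)$. Then the method based on (13) converges linearly for every sufficiently small $p$.*

*Proof.* 1) Write $g(x^*)+\lambda^*=\sum\theta_ic_i$ in a Jordan frame. By Lemmas 1 and 14, $(H_2)$ means that no $\theta_i$ vanishes. Let $E_1$ be the sum of the Peirce spaces $E_{ij}$ with $\theta_i,\theta_j>0$, and let $E_2=E_1^\perp$. Subscripts $1,2$ denote the corresponding components.

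Let $\Sigma$ be the operator on $E_2$ which acts on $E_{ij}$ as $\theta_i/|\theta_j|$ if $\theta_i>0>\theta_j$, and as $0$ if both are negative. The formula for $\Pi'$ in Lemma 14 gives

$$T=\{(\eta,\mu):\eta_1=0,\ \mu_2=\Sigma\eta_2\}.$$

So $(H_3)$ says that $G_1$ is onto. Condition $(H_1)$ says that $L_{xx}+G_2^T\Sigma G_2$ is positive definite on $\ker G_1$.

2) At $z^*$, the element $w=(e-y)^{-1}$ has eigenvalues $w_i=1$ if $\theta_i>0$, and $w_i=p/(p+|\theta_i|)$ otherwise. In particular $w\circ\lambda^*=\lambda^*$, and $M_w$ commutes with $M_{\lambda^*}$. Differentiating $\Psi=2w\circ(w\circ\lambda)-(w\circ w)\circ\lambda$ therefore gives

$$Z:=\Psi_\lambda(z^*)=U(w),\qquad D:=p^{-1}\Psi_y(z^*)=2p^{-1}M_{\lambda^*}U(w).$$

On $E_1$ we have $Z_1=I$ and $D_1=\Lambda/p$, where $\Lambda\succ0$ does not depend on $p$. On $E_2$ we have $Z_2=O(p)$ and $D_2\to\Sigma$ as $p\to0$.

3) It follows that $F_{xx}(x^*,p,\lambda^*)=L_{xx}+G_2^TD_2G_2+p^{-1}G_1^T\Lambda G_1$ is positive definite for small $p$. The implicit function theorem gives a strict local minimum $x^+(\lambda)$ and an update $\lambda^+(\lambda)$, both of class $C^1$ near $\lambda^*$. Their derivatives $\xi$ and $\mu^+$ at $\lambda^*$ in direction $\mu$ satisfy

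$$\begin{bmatrix}L_{xx}+G_2^TD_2G_2&G_1^T\\ G_1&-p\Lambda^{-1}\end{bmatrix}\begin{bmatrix}\xi\\ \mu_1^+\end{bmatrix}=-\begin{bmatrix}G_2^TZ_2\mu_2\\ p\Lambda^{-1}\mu_1\end{bmatrix},\qquad\mu_2^+=Z_2\mu_2+D_2G_2\xi .$$

By 1), the matrix has an invertible limit as $p\to0$. Thus $\|\xi\|+\|\mu^+\|\le cp\|\mu\|$, with $c$ independent of small $p$. For fixed small $p$ and $\lambda$ near $\lambda^*$ we obtain

$$\|x^+(\lambda)-x^*\|+\|\lambda^+(\lambda)-\lambda^*\|\le2cp\,\|\lambda-\lambda^*\| .$$

This proves the claim once $2cp<1$. □

We can now state the main result.

**Theorem 1.** *For a proper cone $K$ the following are equivalent.*

1. *$K$ is symmetric.*
2. *There is a rescaling with the following property: for every program (1) and every KKT pair satisfying $(H_1)$–$(H_3)$, the method converges linearly for all sufficiently small $p$.*
3. *There are a rescaling, a penalty $p>0$, a program (1) and a KKT pair with $g(x^*)=0$ at which the method converges linearly.*

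*For every rescaling as in 2 or 3, $u\circ v=\Phi''(0)[u,v]$ is a Euclidean Jordan product with cone of squares $K$, and*

$$\Phi(y)=\Phi(0)+y+\tfrac12\,y\circ y+o(\|y\|^2).\tag{14}$$

*Proof.* Lemma 7 shows that 1 implies 2. To get 3 from 2, take $(Q_\theta)$ with $\theta\in\operatorname{int}K^*$. Here $x^*=0$, $G=I$ and $T=\{0\}\times E$, so $(H_1)$–$(H_3)$ hold.

Now take a rescaling as in 3. Axiom $(P_1)$ at $y=0$ gives $\Phi'(0)=I$, and hence (14). Suppose $(J_3)$ fails. By Lemma 3 there is $h\ne0$ with $h\circ v=0$ for all $v$. Near $z^*=(0,\lambda^*)$ we then have

$$\langle h,R(y,\lambda)\rangle=\langle\lambda,\Phi'(y)h-h\rangle=\langle\lambda,y\circ h\rangle+o(\|y\|)=o(\|y\|).$$

This contradicts Lemma 2. So $(J_3)$ holds, and Lemma 6 completes the proof. □

**Remark.** The equivalence of 1 and 2 remains true if $(P_2)$ is omitted from Definition 1. Indeed, apply 2 to $(Q_\theta)$ with $\lambda^0=\theta\in\operatorname{int}K^*$. Then $0$ is a local minimum of $F_1(\cdot,p,\theta)$ for all small $p$, which forces $W(\theta)\succeq0$.

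**Remark.** On a nonsymmetric cone, a rescaling can fail at step 2 already. With $h$ as in the proof and $\theta\in\operatorname{int}K^*$, let

$$f(x)=-\langle\theta,x\rangle-\tfrac12\langle h,x\rangle^2,\qquad g(x)=x .$$

Then $(0,\theta)$ satisfies $(H_1)$–$(H_3)$. Yet $F_1(\cdot,p,\theta)$ has negative curvature at $0$ in direction $h$, for every $p$.

This applies to every polyhedral cone with more than $m$ extreme rays, and to the exponential cone. It also applies to the cone of positive semidefinite $3\times3$ matrices with one prescribed off-diagonal zero, which is homogeneous but not symmetric.

**Remark.** By (12) and Lemma 5, $2(w|u\circ v)=-b'''(e)[u,v,w]$. So the product is determined by its unit. For the semidefinite cone it follows that every rescaling as in Theorem 1 has the expansion $\Phi(Y)=\Phi(0)+Y+\frac12YSY+o(\|Y\|^2)$ for some $S\succ0$.

## 4. Convergence for general models

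We now allow nonlinear dependence on the multiplier.

### 4.1. Loss of strict complementarity

**Theorem 2.** *Consider any proper cone, any smooth model and any $p>0$. At a KKT pair where $(H_2)$ fails, the method does not converge linearly. If the model has smoothness $\alpha\le1$, it has no rate $k^{-a}$ with $a>1/\alpha$ there.*

*Proof.* Since $R$ vanishes on $\mathcal C$, the tangent cone of $\mathcal C$ at $z^*$ lies in $\ker R'(z^*)$. If $R'(z^*):E\times E\to E$ were onto, this kernel would have dimension $m$, and Lemma 1 would give $(H_2)$. So some $h\ne0$ is orthogonal to the range of $R'(z^*)$.

Then $\langle h,R(z)\rangle=o(\|z-z^*\|)$. With smoothness $\alpha\le1$ this improves to $O(\|z-z^*\|^{1+\alpha})$. Apply Lemma 2. □

**Remark.** Additional state variables, such as momentum terms, do not restore linear convergence of the state if they are updated smoothly. Consider a $C^1$ iteration $\xi^+=S(\xi,\theta)$ for $(Q_\theta)$ in a finite-dimensional space. Let its output $X(\xi,\theta)$ be $C^1$ and equal to $\Pi\theta$ at fixed points.

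Suppose that for $\theta=\theta^*$ we have $\|\xi_k-\xi^*\|\le\kappa\rho^k\|\xi_0-\xi^*\|$ for all $\xi_0$ near $\xi^*$, with $\rho<1$. Then $S_\xi(\xi^*,\theta^*)$ has spectral radius at most $\rho$. The implicit function theorem gives a $C^1$ family of fixed points, so $\Pi$ is differentiable at $\theta^*$.

### 4.2. The exact trade-off

Call a KKT pair *fully degenerate* if $g(x^*)=0$ and $\lambda^*=0$. Then $T=\mathcal C$ spans $E\times E$, so $(H_2)$ fails. The simplest instance is $(Q_0)$.

**Lemma 8.** *Let $K$ be nonsymmetric and let $\Psi$ be of class $C^2$. At a fully degenerate pair the method does not have rate $k^{-1}$. If the model has smoothness $\alpha\in(1,2]$, it has no rate $k^{-a}$ with $a>1/\alpha$ there.*

*Proof.* We have $R(y,0)=0$ on $-K$ and $R(0,\lambda)=0$ on $K^*$. Both cones have interior points arbitrarily close to $0$. By continuity, $R_y$, $R_\lambda$, $R_{yy}$ and $R_{\lambda\lambda}$ all vanish at the origin. Only the mixed second derivative remains, and (6) gives

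$$\langle h,R(y,\lambda)\rangle=\langle\lambda,h\circ y\rangle+o(\|(y,\lambda)\|^2)$$

for every $h$. With smoothness $\alpha\in(1,2]$ the remainder is $O(\|(y,\lambda)\|^{1+\alpha})$.

Since $K$ is not symmetric, Lemmas 3 and 6 provide $h\ne0$ with $h\circ y=0$ for all $y$. Apply Lemma 2. □

For the matching upper bounds we use an elementary fact. If positive numbers satisfy $v_{k+1}\le v_k(1-cv_k^\alpha)$, then $v_{k+1}^{-\alpha}\ge v_k^{-\alpha}+\alpha c$. Hence

$$v_k\le\min\{v_0,(\alpha ck)^{-1/\alpha}\}.\tag{15}$$

**Lemma 9.** *Let $K$ be symmetric and $p>0$. The method based on (13) has rate $k^{-1}$ at every fully degenerate pair where $H=f''(x^*)\succ0$ and $G$ is onto.*

*Proof.* Since $F(\cdot,p,0)=f$, the implicit function theorem gives a strict local minimum

$$x^+(\lambda)=x^*-H^{-1}G^T\lambda+o(\|\lambda\|).$$

Put $B=GH^{-1}G^T\succ0$. Then $y=g(x^+)/p=-B\lambda/p+o(\|\lambda\|)$. From $U((e-y)^{-1})=I+2M_y+O(\|y\|^2)$ we get

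$$\lambda^+=\lambda-\tfrac2p\,(B\lambda)\circ\lambda+o(\|\lambda\|^2).$$

For the norm $v(\lambda)=\langle\lambda,B\lambda\rangle^{1/2}$ this yields

$$v(\lambda^+)^2=v(\lambda)^2-\tfrac4p\,\langle\lambda,B\lambda\circ B\lambda\rangle+o(\|\lambda\|^3).$$

For $\lambda\in K$ the form $(u,w)\mapsto\langle\lambda,u\circ w\rangle$ is positive semidefinite. The Cauchy–Schwarz inequality gives

$$v(\lambda)^4=\langle\lambda,e\circ B\lambda\rangle^2\le\langle\lambda,e\rangle\,\langle\lambda,B\lambda\circ B\lambda\rangle .$$

Hence $\langle\lambda,B\lambda\circ B\lambda\rangle\ge c\,v(\lambda)^3$. It follows that $v(\lambda^+)\le v(\lambda)(1-c\,v(\lambda))$ for small $\lambda\in K$. The multipliers stay in $\operatorname{int}K$, so (15) applies. Finally, $x_{k+1}-x^*=O(\|\lambda^k\|)$. □

**Lemma 10.** *Let $K$ be any proper cone, $p>0$ and $0<\alpha\le2$. Put $r=(\|y\|^2+\|\lambda\|^2)^{1/2}$ and*

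$$P(y,\lambda)=\langle y,\lambda\rangle+\langle y,\lambda\rangle^2\,r^{\alpha-2},\qquad P(0,0)=0.\tag{16}$$

*This is a model of smoothness $\alpha$, polynomial when $\alpha=2$, and it has rate $k^{-1/\alpha}$ on $(Q_0)$.*

*Proof.* We have

$$R(y,\lambda)=2\langle y,\lambda\rangle r^{\alpha-2}\lambda+(\alpha-2)\langle y,\lambda\rangle^2r^{\alpha-4}y .$$

This map is $C^\infty$ away from the origin and positively homogeneous of degree $1+\alpha$. So the model has smoothness $\alpha$. Axiom $(P_1)$ is clear, and $W(\lambda)=2\|\lambda\|^{\alpha-2}\lambda\lambda^T$ gives $(P_2)$.

For $s\ge0$ one computes

$$R(-s\lambda,\lambda)=-q(s)\|\lambda\|^\alpha\lambda,\qquad q(s)=s(2+\alpha s^2)(1+s^2)^{(\alpha-4)/2}.$$

For $\lambda\ne0$ the equation $ps=1-q(s)\|\lambda\|^\alpha$ has a root $s\in(0,1/p)$, and this root tends to $1/p$ as $\lambda\to0$. The point $x^+=-ps\lambda$ satisfies $F_x=x^++\Psi(x^+/p,\lambda)=0$. For small $\lambda$ it is a local minimum, since $F_{xx}$ is close to $I$. Thus

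$$\lambda^+=-x^+=\big(1-q(s)\|\lambda\|^\alpha\big)\lambda,$$

with $q(s)$ bounded away from $0$. Now use (15). □

**Theorem 3.** *Let $K$ be a proper cone and $p>0$.*

1. *A model with $\Psi$ of class $C^2$ and rate $k^{-1}$ on $(Q_0)$ exists if and only if $K$ is symmetric.*
2. *For $\alpha>0$, the largest $a$ such that some model of smoothness $\alpha$ has rate $k^{-a}$ on $(Q_0)$ is*

$$a=\begin{cases}1/\min\{\alpha,1\}&\text{if $K$ is symmetric},\\ 1/\min\{\alpha,2\}&\text{otherwise}.\end{cases}$$

*For $C^\infty$ updates the largest values are $1$ and $\frac12$, respectively. None of these exponents can be exceeded at a fully degenerate pair of any program (1).*

*Proof.* Smoothness $\alpha$ implies every smaller smoothness. The impossibility statements therefore follow from Theorem 2 and Lemma 8. If $K$ is symmetric, Lemma 9 attains the exponent $1$ with an analytic update. Lemma 10, used with $\min\{\alpha,2\}$, attains all the other exponents. □

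**Remark.** The model (16) serves only to show that the exponents are exact on $(Q_0)$. We do not propose it as a general method.

### 4.3. Algebraic obstructions

With more derivatives, the algebraic complexity of $K$ limits the speed even on programs satisfying $(H_1)$–$(H_3)$.

**Theorem 4.** *Consider a smooth model on a proper cone $K$, and let $p>0$.*

1. *Suppose $\Psi$ is of class $C^\infty$. Let $d\ge1$ be an integer such that no nonzero polynomial of degree less than $d$ vanishes on $\partial K^*$. There is $c>0$ such that, for all sufficiently small $\theta\in\operatorname{int}K^*$, every factor of linear convergence on $(Q_\theta)$ satisfies*

$$\rho\ge1-c\,\|\theta\|^{d/m}/p .$$

2. *Suppose $\Psi$ is real analytic on a neighborhood of $\mathcal C$, and the method has rate $k^{-a}$ with $a>1$ at some KKT pair. Then there are $m$ polynomials which vanish on $\mathcal C$ and whose common zeros near $z^*$ all belong to $\mathcal C$.*

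*Proof.* 1) On $(Q_\theta)$ a step satisfies $\lambda^+=\Psi((\theta-\lambda^+)/p,\lambda)$. Since $\Psi_\lambda(0,\theta)=I$ and $W(\theta)\succeq0$, this determines $\lambda^+$ near $\theta$ as a $C^1$ function of $\lambda$. Its derivative at $\theta$ is $(I+W(\theta)/p)^{-1}$. Linear convergence with factor $\rho$ bounds the $k$th power of this derivative by $\kappa\rho^k$. If $\gamma$ is the smallest eigenvalue of $W(\theta)$, it follows that

$$\rho\ge p/(p+\gamma)\ge1-\gamma/p .$$

Every $\lambda\in\partial K^*$ is orthogonal to a nonzero element of $K$. So $\det W$ vanishes on $\partial K^*$ by (5). As $\partial K^*$ is a union of rays, every homogeneous Taylor term of $\det W$ at $0$ vanishes there too. The terms of degree less than $d$ are therefore zero. Hence $\gamma^m\le\det W(\theta)=O(\|\theta\|^d)$.

2) By Lemma 2, $R'(z^*)$ is onto, so its kernel has dimension $m$. Expand $R=\sum_jR_j$ near the origin in homogeneous polynomials. Each $R_j$ vanishes on the cone $\mathcal C$. Put

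$$V=\bigcap_j\ker R_j'(z^*).$$

For $v\in V$ and small $t$ we have $R'(tz^*)v=\sum_jt^{j-1}R_j'(z^*)v=0$. The segment from $0$ to $z^*$ lies in $\mathcal C$, so analytic continuation gives $R'(z^*)v=0$. Thus $\dim V\le m$.

Consequently, $m$ of the components of the $R_j$ have independent gradients at $z^*$. Near $z^*$ their common zeros form a manifold of dimension $m$ which contains $\mathcal C$. Since $\mathcal C$ is homeomorphic to $E$, invariance of domain shows that the two sets coincide near $z^*$. □

**Remark.** If $K$ is polyhedral with $N$ extreme rays, then $K^*$ has $N$ facets and one may take $d=N$. For the cone over a cube this gives the exponent $2^{m-1}/m$.

## 5. An example

Consider the exponential cone

$$K=\operatorname{cl}\{(u,v,w)\in\mathbb R^3:v>0,\ v\exp(u/v)\le w\},$$

and the polynomial family

$$y=-a\,(t,1,\eta),\qquad\lambda=b\,\big(-\eta,(t-1)\eta,1\big).\tag{17}$$

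The *curved boundary* of $K$ consists of the points $a(t,1,\exp t)$ with $a>0$. The pairs in $\mathcal C$ with $-y$ on the curved boundary are exactly those in (17) with $a>0$, $b\ge0$ and $\eta=\exp t$.

The functions $t$ and $\exp t$ are algebraically independent. A polynomial which vanishes on $\mathcal C$ therefore vanishes on (17) for all real $a,b,t,\eta$. Likewise, a polynomial vanishing on $\partial K^*$ vanishes at all the $\lambda$ in (17). These include an open set, so the polynomial is zero. In particular $K$ is not symmetric, because the boundary of a symmetric cone lies in the zero set of its determinant.

We obtain three conclusions, for every fixed $p>0$.

1. No rescaling converges linearly at a KKT pair with $g(x^*)=0$. This is Theorem 1.

2. For a $C^\infty$ update, every factor of linear convergence on the regular programs $(Q_\theta)$, $\theta\in\operatorname{int}K^*$, satisfies $1-\rho=O(\|\theta\|^N)$ as $\theta\to0$, for every $N$. This is part 1 of Theorem 4, with $d$ arbitrary.

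3. An update which is analytic on a neighborhood of $\mathcal C$ has no rate $k^{-a}$ with $a>1$ at any KKT pair with $-g(x^*)$ on the curved boundary. Indeed, $z^*$ is of the form (17). Lowering $\eta$ slightly gives points arbitrarily close to $z^*$ with $-y\notin K$, at which all polynomials vanishing on $\mathcal C$ still vanish. Part 2 of Theorem 4 then excludes such a rate, even if $(H_1)$–$(H_3)$ hold.

The classical method (2), by contrast, converges on every $(Q_\theta)$ for this cone with factor $p/(1+p)$. □

## Appendix: Results on cones

Throughout, $K$ is a proper cone. The first result is due to Schneider and Vidyasagar [20].

**Lemma 11.** *A linear map $A$ satisfies $\exp(tA)K\subset K$ for all $t\ge0$ if and only if $\langle\lambda,As\rangle\ge0$ whenever $s\in K$, $\lambda\in K^*$ and $\langle\lambda,s\rangle=0$.*

The next lemma collects properties of the Koecher–Vinberg characteristic function [6, Section I.3].

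**Lemma 12.** *The function $b(x)=\log\int_{K^*}\exp(-\langle\lambda,x\rangle)\,d\lambda$ is smooth on $\operatorname{int}K$, with positive definite Hessian. It satisfies $b(Sx)=b(x)-\log|\det S|$ for every automorphism $S$. The map $-\nabla b$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$.*

A Euclidean Jordan product is a commutative bilinear product with a unit, such that $M_u$ commutes with $M_{u\circ u}$ and all $M_u$ are self-adjoint for one inner product. We use the Koecher–Vinberg theorem in the following form [6, Theorems III.2.1 and III.3.1].

**Lemma 13.** *A cone is symmetric if and only if it is the cone of squares of a Euclidean Jordan product. More precisely, let $K$ be homogeneous and self-dual for a given inner product. Let $e\in\operatorname{int}K$ be a point whose stabilizer consists exactly of the orthogonal automorphisms. Then for each $u$ there is a unique self-adjoint generator $M_u$ with $M_ue=u$, and $u\circ v=M_uv$ is a Euclidean Jordan product with unit $e$ and cone of squares $K$.*

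For the last lemma see [6, Chapters II–IV], and [22] for the derivative of $\Pi$.

**Lemma 14.** *Let $K$ be the cone of squares of a Euclidean Jordan algebra, and put $U(w)=2M_w^2-M_{w\circ w}$.*

1. *Every $\theta$ can be written as $\sum\theta_ic_i$ in a Jordan frame. The frame yields an orthogonal decomposition $E=\bigoplus_{i\le j}E_{ij}$, where $E_{ji}=E_{ij}$. For $w=\sum w_ic_i$, the operators $M_w$ and $U(w)$ act on $E_{ij}$ as $(w_i+w_j)/2$ and $w_iw_j$.*
2. *For invertible $w$, the operator $U(w)$ is an automorphism of $K$, and inversion has derivative $-U(w^{-1})$ at $w$.*
3. *We have $\Pi\theta=\sum\min\{\theta_i,0\}c_i$. The map $\Pi$ is differentiable at $\theta$ if and only if no $\theta_i$ is zero. Its derivative then acts on $E_{ij}$ as the divided difference of $\min\{\cdot,0\}$ at $\theta_i,\theta_j$.*
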